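\documentclass{article}

\usepackage{hyperref,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\title{Reachable Sets of Grouped Satisficing Paths: a Computability Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Along a grouped $\epsilon$-satisficing path, a group of players keeps its strategies whenever all of its members play $\epsilon$-best responses. Earlier work asks whether such paths lead to some equilibrium. This paper asks which joint strategies they lead to. For $\epsilon=0$, the reachable set of a finite game is an easily computed sub-game. For every rational $\epsilon>0$, in contrast, there is one fixed three-player game, with a strictly dominant action for each player, in which it is undecidable whether the Nash equilibrium can be reached from a given rational mixed strategy profile. The same holds for $\delta$-equilibria with any prescribed $\delta<\epsilon$, and for every partition into at least three groups. With two groups, reachability is decidable if one group is a single player, and undecidable if both have at least six players. Finite recall restores the simple picture: in every finite discounted Markov game and for every $\epsilon$, the reachable set is a sub-game, and one step per group suffices to reach any point of it.
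\end{abstract}

\section{Introduction}

A learning agent rarely knows that its strategy is exactly optimal. In many algorithms of game theory and multi-agent reinforcement learning, it keeps its strategy while its regret is within a tolerance $\epsilon$, and experiments otherwise \cite{FY,GL,YAY}. The sequences of joint strategies compatible with this rule are the $\epsilon$-satisficing paths of \cite{YAY}. Fu, Huang, Wang and Wang \cite{Fu} apply the rule to groups of players: a group may experiment as soon as one member is unsatisfied. Experiments are unrestricted, so a joint strategy that no path reaches is out of range for every algorithm obeying the rule.

For $\epsilon=0$, some equilibrium is always in range, both in finite games \cite{YAPY} and in Markov games with stationary or $k$-step strategies \cite{Fu}. The proof in \cite{Fu} passes to a reachable joint strategy with the least possible number of satisfied groups. The groups still satisfied there never move again, and can be absorbed into the environment. That least number is defined by a search over all paths, which suggests the following question.

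\begin{question} \label{question}
Given a finite game, its groups, a tolerance and an initial joint strategy, can one determine the reachable joint strategies? In particular, can one compute the least reachable number of satisfied groups, or decide whether a Nash equilibrium is reachable?
\end{question}

A single step is described by polynomial inequalities, so reachability within a given number of steps is decidable. The difficulty is that a positive tolerance lets the players hold one another in place and take turns for a very long time.

\textbf{Contributions.} $1)$ With three or more groups and $\epsilon>0$, the answer to Question~\ref{question} is negative, already for one fixed game with strictly dominant actions. No algorithm distinguishes the initial joint strategies from which everything is reachable from those from which no $\delta$-equilibrium is reachable, where $\delta<\epsilon$ is prescribed (Theorem~\ref{theorem:three}). $2)$ With two groups, the answer depends on their sizes. It is positive if one group is a single player (Theorem~\ref{theorem:decidable}), so three players is the exact threshold. It is negative if both groups have at least six players (Theorem~\ref{theorem:two}). $3)$ If strategies may have arbitrary finite recall, then for every $\epsilon$ the reachable set is a sub-game and paths are short, as they are for $\epsilon=0$ (Theorem~\ref{theorem:subgame}).

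Section~\ref{section:formalization} fixes the definitions. Section~\ref{section:structure} treats the cases in which the reachable set has a simple description. Section~\ref{section:undecidability} proves undecidability and draws its consequences. Section~\ref{section:discussion} discusses the limits of the results.

\textbf{Related work.} The literature on satisficing paths concentrates on existence. Paths to $\epsilon$-equilibrium exist in two-player and in symmetric Markov games \cite{YAY}, and paths in pure strategies are studied in \cite{YHAPY}. The case $\epsilon=0$ of Theorem~\ref{theorem:subgame} is a small variation on the arguments of \cite{YAPY,Fu}, and is included for comparison. Enlarging the set of unsatisfied players step by step is the method of \cite{YAPY}. That recall strengthens uncoupled learning is known, in a different model, from \cite{HM}.

The closest undecidability result is the Turing completeness of replicator dynamics in matrix games \cite{AFP}. Others concern asynchronous best-response dynamics \cite{EFSW} and constrained equilibria of stochastic games \cite{UW}. In \cite{AFP} a differential equation prescribes the motion. Here nothing is prescribed: a player who may move may choose any mixed strategy, and the game only controls who has to wait.

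The reductions start from Rote's theorem on a fixed probabilistic automaton \cite{Rote} and from two-counter machines \cite{Minsky}. Three standard devices are borrowed: lifting to a paraboloid to linearize squared distances \cite{ES}, approximating a maximum by a sum of exponentials, and computing a least invariant within a parametrized family by quantifier elimination \cite{Monniaux}.

\section{Formalization} \label{section:formalization}

\subsection{Games and regrets}

A finite game is a tuple $G=(I,(S_i)_{i\in I},(g_i)_{i\in I})$ with finitely many players, finite action sets $S_i$, and payoffs $g_i$ on $S=\prod_i S_i$. Put $\Sigma_i=\Delta S_i$ and $\Sigma=\prod_i\Sigma_i$, and extend the payoffs by expectation. The regret of player $i$ at $\sigma\in\Sigma$ is
$$
r_i(\sigma)=\max_{s_i\in S_i} g_i(s_i,\sigma_{-i})-g_i(\sigma).
$$
A $\delta$-equilibrium is a joint strategy at which all regrets are at most $\delta$. All numbers given to an algorithm are rational.

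A finite Markov game also has a finite state set $X$, transition probabilities, stage payoffs on $X\times S$, and discount factors $\gamma_i\in[0,1)$. A \emph{finite-recall strategy} assigns a mixed action to each state $x$ and each past $(s^{-1},s^{-2},\ldots)$ of joint actions, and depends only on $x,s^{-1},\ldots,s^{-k}$ for some $k$. In this setting $\Sigma_i$ denotes the set of all finite-recall strategies of player $i$. The regret $r_i(\sigma)$ is the supremum of the gain in discounted payoff, over all initial states, pasts and deviations of player $i$. If $\sigma$ has recall $k$, this is the regret in the $k$-step game of \cite{Fu}, because player $i$ faces a Markov decision problem on $X\times S^k$.

\subsection{Reachable set}

Fix $\epsilon\geq0$ and a group set $P$, that is, a partition of $I$.

\begin{definition}[\cite{YAY,Fu}]
Player $i$ is unsatisfied at $\sigma$ if $r_i(\sigma)>\epsilon$, and a group is unsatisfied if one of its members is. The number of satisfied groups is $N_\epsilon(\sigma)$. The set $T_\epsilon(\sigma)$ consists of the joint strategies that agree with $\sigma$ on every satisfied group. A grouped $\epsilon$-satisficing path, or simply a path, is a sequence with $\sigma^{t+1}\in T_\epsilon(\sigma^t)$ for all $t$.
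\end{definition}

\begin{definition}
The reachable set $R_\epsilon(\sigma)$ is the set of endpoints of finite paths starting at $\sigma$. The least reachable count is
$$
N^*_\epsilon(\sigma)=\min_{\tau\in R_\epsilon(\sigma)}N_\epsilon(\tau).
$$
\end{definition}

For a union $J$ of groups, let $\Sigma(\sigma,J)=\{\tau\in\Sigma\mid\tau_{-J}=\sigma_{-J}\}$. This is the strategy space of the sub-game played by $J$.

\begin{definition}
A union $J$ of groups is closed at $\sigma$ if every player outside $J$ is satisfied throughout $\Sigma(\sigma,J)$.
\end{definition}

The set $I$ is closed, and so is the intersection of two closed sets. Hence there is a least closed set $J(\sigma)$. No path leaves the sub-game of a closed set, so
\begin{equation} \label{equation:upper}
R_\epsilon(\sigma)\subset\Sigma(\sigma,J(\sigma)).
\end{equation}

\subsection{Guarded system}

The games of Section~\ref{section:undecidability} are specified through an intermediate model.

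\begin{definition} \label{definition:system}
A guarded system on $(I,P)$ consists of a box $K\subset\mathbb R^d$ with rational vertices and, for each player $i$:
\begin{enumerate}
\item a finite set $Q_i$ of modes;
\item a set $C_i\subset\prod_j Q_j$ of active tuples, which is separated: any two distinct members of $C_i$ differ in at least two coordinates;
\item for each $c\in C_i$, a guard $f_{i,c}:K^I\to\mathbb R$, which is a polynomial with rational coefficients and is affine in each player's vector separately.
\end{enumerate}
A configuration gives each player $j$ either a pair $(c_j,z_j)\in Q_j\times K$ or the idle mode $c_j=*$, which is not in $Q_j$. Player $i$ is released at $(c,z)$ if $c\in C_i$ and $f_{i,c}(z)>0$. A run is a sequence of configurations in which, at each step, only groups with a released member change.
\end{definition}

A released player may choose any mode and any vector. If nobody is released, the run stays where it is forever.

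\section{Structural properties} \label{section:structure}

The inclusion~\eqref{equation:upper} is an equality whenever a new group can be made unsatisfied without satisfying the groups that are already unsatisfied. The next lemma gives two settings where this is possible.

\begin{lemma} \label{lemma:merge}
Consider either $a)$ a finite game with $\epsilon=0$, or $b)$ a finite Markov game with finite-recall strategies and any $\epsilon\geq0$. Let $J$ be a union of groups that are all unsatisfied at $\tau$. Let $p$ be a group outside $J$ that is unsatisfied at some $\tau'\in\Sigma(\tau,J)$. Then $p$ and all groups in $J$ are simultaneously unsatisfied at some point of $\Sigma(\tau,J)$.
\end{lemma}

The proof is in Appendix~\ref{appendix:merge}. In case $b)$, the players use a joint action from the distant past to choose between $\tau$ and $\tau'$.

\begin{theorem} \label{theorem:subgame}
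In either setting of Lemma~\ref{lemma:merge}, $R_\epsilon(\sigma)=\Sigma(\sigma,J(\sigma))$ for every $\sigma$. Every point of this set is reachable in at most $|P|$ steps, and $N_\epsilon^*(\sigma)$ is the number of groups outside $J(\sigma)$.
\end{theorem}

\begin{proof}
Put $\sigma^0=\sigma$, and let $J_t$ be the union of the groups unsatisfied at $\sigma^t$. Suppose that $\sigma^t\in\Sigma(\sigma,J_t)$, so that $T_\epsilon(\sigma^t)=\Sigma(\sigma,J_t)$. If $J_t$ is not closed at $\sigma$, Lemma~\ref{lemma:merge} gives $\sigma^{t+1}\in T_\epsilon(\sigma^t)$ with $J_{t+1}\supsetneq J_t$. In particular $\sigma^{t+1}\in\Sigma(\sigma,J_{t+1})$.

If $J_0$ is empty, it is closed. So in all cases the construction stops at some $t\leq|P|-1$ with $J_t$ closed, and $J(\sigma)\subset J_t$. By~\eqref{equation:upper}, the groups outside $J(\sigma)$ are satisfied at every reachable point, so $J_t=J(\sigma)$. One further step reaches any point of $\Sigma(\sigma,J(\sigma))$.
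\end{proof}

\begin{remark}
In a finite game, closedness can be tested on the pure joint actions of $J$, since the gain from a deviation is affine in each player's strategy. Thus $R_0(\sigma)$ is computable. Lemma~\ref{lemma:merge} also shows that if $\tau$ minimizes $N_\epsilon$ on $T_\epsilon(\tau)$, then its unsatisfied groups form a closed set. With finite recall, the reduction to a sub-game in \cite[Theorem~1]{Fu} therefore holds for every $\epsilon$.
\end{remark}

Without recall and with $\epsilon>0$, the reachable set need not be a sub-game. For some group sets it can still be computed.

\begin{theorem} \label{theorem:decidable}
Suppose that $P$ has one group, or two groups of which one is a single player. Given a finite game, $\epsilon\geq0$ and $\sigma$, one can compute a description of $R_\epsilon(\sigma)$ as a finite Boolean combination of polynomial inequalities. Consequently $N^*_\epsilon(\sigma)$ is computable, and it is decidable whether $R_\epsilon(\sigma)$ contains a $\delta$-equilibrium, for any $\delta\geq0$.
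\end{theorem}

The proof is in Appendix~\ref{appendix:decidable}. Only the edges of the single player's simplex matter, and the relevant part of each edge is described by two real numbers.

\section{Undecidability of reachability} \label{section:undecidability}

Two lemmas prepare the main theorem. Lemma~\ref{lemma:realize} turns a guarded system into a game. Lemma~\ref{lemma:record} expresses a step of a probabilistic automaton by inequalities that a guarded system can check.

\begin{lemma} \label{lemma:realize}
Given a guarded system and rationals $0\leq\delta<\epsilon$, one can compute a finite game with rational payoffs and a strictly dominant action for each player, with the following properties. There are maps $\enc$ from configurations to $\Sigma$ and $\dec$ from $\Sigma$ to configurations. Both act player by player, $\dec\circ\enc$ is the identity, and $\enc$ is computable and rational on rational configurations. Moreover:
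\begin{enumerate}
\item A player released at $(c,z)$ is unsatisfied at $\enc(c,z)$. Hence $\enc$ maps runs to paths.
\item A player unsatisfied at $\tau$ is released at $\dec\tau$. Hence $\dec$ maps paths to runs.
\item Suppose that somebody is released at $(c,z)$, and that every configuration of every run from $(c,z)$ has a group with no released member. Then $R_\epsilon(\enc(c,z))$ contains no $\delta$-equilibrium.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{appendix:realize}. Regrets at active tuples are placed very close to $\epsilon$. Separation ensures that mixing between modes loses more regret than the guards can add.

\begin{proposition}[Rote {\cite[Theorem~1(b)]{Rote}}] \label{proposition:rote}
There are six fixed rational doubly stochastic $7\times7$ matrices $M_1,\ldots,M_6$ for which the following problem is undecidable. Given a rational probability row vector $v$, is there a word $j_1\cdots j_m$, $m\geq0$, such that the first entry of $vM_{j_1}\cdots M_{j_m}$ exceeds $1/7$?
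\end{proposition}

Call $v$ \emph{accepted} if there is such a word. Adding the identity matrix $M_0$ does not change this property.

A \emph{record} is a point $z=(a,\alpha,b,\beta,\lambda,\mu,\rho,\kappa)$ of $K=[-2,2]^{44}$. Here $a,\alpha,b,\beta$ are row vectors indexed by $k=1,\ldots,7$, the vectors $\lambda,\mu$ are indexed by $j=0,\ldots,6$, and $\rho,\kappa$ are scalars. A record is \emph{valid} if, for all $j$ and $k$,
\begin{equation} \label{equation:valid}
\begin{gathered}
\alpha_k>a_k^2,\qquad \beta_k>b_k^2,\qquad \rho>0,\qquad \rho^2>\kappa,\\
\lambda_j>0,\qquad \lambda_j\big((aM_j)_k-b_k-\rho\big)>\mu_j,\qquad \mu_0+\cdots+\mu_6>0.
\end{gathered}
\end{equation}
Informally, $a$ copies the previous state of the automaton with error at most $\rho$, and $b$ is a lower bound for the next state. Consecutive records are linked by
$$
F(z,z')=\kappa'-\sum_{k=1}^7\big(\beta_k-2b_ka'_k+\alpha'_k\big),
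$$
which is affine in each record separately. The initial record $z^v$ has $b=v$, $\beta_k=v_k^2$, and all other entries zero. Inequalities between vectors are entrywise, and $\mathbf 1=(1,\ldots,1)$.

\begin{lemma} \label{lemma:record}
Records have the following properties.
\begin{enumerate}
\item If $z$ is valid or initial, $z'$ is valid and $F(z,z')>0$, then $b'\leq bM_j$ for some $j\in\{0,\ldots,6\}$.
\item For every word $j_1\cdots j_m$ over $\{0,\ldots,6\}$ and every $\xi>0$, there are valid records $z^1,\ldots,z^m$ such that, with $z^0=z^v$,
$$
F(z^{t-1},z^t)>0\quad(1\leq t\leq m),\qquad b^m\geq vM_{j_1}\cdots M_{j_m}-\xi\mathbf 1.
$$
\end{enumerate}
\end{lemma}

The proof is a direct calculation, given in Appendix~\ref{appendix:record}.

\begin{theorem} \label{theorem:three}
Let $P$ have at least three groups, and let players $1,2,3$ belong to different groups. Let $0\leq\delta<\epsilon$ be rational. There is a finite game with rational payoffs and a strictly dominant action for each player, and a computable map $v\mapsto\sigma^v$ into its rational joint strategies, such that:
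\begin{enumerate}
\item If $v$ is accepted, then $R_\epsilon(\sigma^v)=\Sigma$ and $N^*_\epsilon(\sigma^v)=0$.
\item If $v$ is not accepted, then $R_\epsilon(\sigma^v)$ contains no $\delta$-equilibrium. At each of its points at most one player is unsatisfied, and that player is one of $1,2,3$.
\end{enumerate}
No algorithm decides which case holds.
\end{theorem}

\begin{proof}
A guarded system on $K=[-2,2]^{44}$ is built in which players $1$ and $2$ take turns writing records. After a record is written, its owner is held in place while the other two players verify it. Any further player has a single mode and an unused vector, and is omitted from the notation.

\textbf{Tests.} Let $H$ be the number of inequalities in~\eqref{equation:valid}. The $k$-th of them has the form $A_k(z)+B_k(z)D_k(z)>0$ with rational affine functions $A_k,B_k,D_k$. Rescaling the two factors gives $|B_k|\leq1$ on $K$. Replacing $(A_k,D_k)$ by $(A_k-qB_k,D_k+q)$ for a large integer $q$ gives $D_k\geq0$ on $K$. The inequality then holds if and only if some $w\in[-2,2]$ satisfies
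\begin{equation} \label{equation:test}
B_k(z)-w>0\qquad\text{and}\qquad A_k(z)+wD_k(z)>0.
\end{equation}
One direction uses $D_k\geq0$. For the other, take $w$ slightly below $B_k(z)$.

\textbf{Schedule.} Put $L=2H+2$. Arrange $4L$ stages in a cycle, indexed by $t\in\mathbb Z/4L\mathbb Z$. Round $r\in\{0,1,2,3\}$ consists of the stages $rL+l$ with $0\leq l<L$. Let $(h,o)=(1,2)$ in even rounds and $(h,o)=(2,1)$ in odd rounds. Let $w$ be the first coordinate of $z_3$. Each stage $t$ has a mover $i_t$ and a guard, as follows, where $1\leq k\leq H$.
\begin{center}
\begin{tabular}{c|c|c}
position $l$ & mover & guard\\ \hline
$0$ & $o$ & $1$\\
$1$ & $3$ & $F(z_h,z_o)$\\
$2k$ & $h$ & $B_k(z_o)-w$\\
$2k+1$ & $3$ & $A_k(z_o)+wD_k(z_o)$
\end{tabular}
\end{center}
Consecutive stages have different movers, and all three players move in every round.

The modes of player $i$ are the stages with mover $i$, together with two symbols $\mathsf x,\mathsf y$. Let $c^t_i$ be the last stage before $t$, cyclically, with mover $i$. Put the tuple $c^t$ in $C_{i_t}$, with the guard of stage $t$. Add three exit tuples:
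\begin{itemize}
\item $e^1=(c^0_1,\mathsf x,c^0_3)$ is in $C_1$, with guard $b_1-1/7$, where $b$ is read from $z_1$;
\item $e^2=(\mathsf x,\mathsf x,c^0_3)$ is in $C_2$ and $C_3$, with guard $1$;
\item $e^3=(\mathsf x,\mathsf y,\mathsf y)$ is in $C_i$ for every $i\in I$, with guard $1$.
\end{itemize}

\textbf{Separation.} Any two distinct stages can be written as $t$ and $t+u$ with $1\leq u\leq2L$. Every entry of $c^t$ is among the $2L$ stages preceding $t$, so it is not among $t,\ldots,t+u-1$. Hence $c^t$ and $c^{t+u}$ differ exactly in the coordinates $i_t,\ldots,i_{t+u-1}$. They differ in a single coordinate only when $u=1$, and then they are active for different players.

It follows that $c^t$ agrees with $e^1$ in coordinates $1$ and $3$ only for $t=0,1$. The movers of these stages are $2$ and $3$, whereas $e^1$ is active only for player $1$. The tuples $e^2,e^3$ differ from every $c^t$ in at least two coordinates, and $e^3$ differs from each of $e^1,e^2$ in at least two. Finally, $e^1$ and $e^2$ are active for different players. So every $C_i$ is separated.

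Apply Lemma~\ref{lemma:realize}. The resulting game does not depend on $v$. Let $\sigma^v$ encode the configuration with tuple $c^0$, with $z_1=z^v$, and with all other vectors zero. Player $2$ is released there.

\textbf{Accepted case.} Pad an accepting word with the letter $0$ until its length $m$ is a multiple of four. Lemma~\ref{lemma:record} gives valid linked records $z^1,\ldots,z^m$ with $b^m_1>1/7$. Go through $m$ rounds, with the mover of stage $t$ switching to mode $t$. At position $0$, player $o$ writes the next record. At position $2k-1$, player $3$ writes a number $w$ satisfying~\eqref{equation:test} for that record. The other moves change only the mode. Every guard is positive when it is needed, so this is a run. It ends at $c^0$ with $z_1=z^m$.

Now player $2$ moves the tuple to $e^1$, player $1$ moves it to $e^2$, and players $2$ and $3$ move it to $e^3$. At the end of the encoded path every player is unsatisfied. Any joint strategy may follow.

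\textbf{Rejected case.} Consider any run from the initial configuration. While the tuple is $c^t$, only $i_t$ can be released, and the other two of the players $1,2,3$ cannot change. By the comparison of tuples above, the next tuple, if active, is $c^t$, $c^{t+1}$, or, for $t=0$, $e^1$. So the run visits the stages in cyclic order until it stalls or enters $e^1$. It can leave a stage only if the guard was positive on entry.

Take a completed round. The vector $z_h$ is unchanged at positions $0$ and $1$. The vector $z_o$ is unchanged from position $1$ on. The number $w$ is the same on entry to positions $2k$ and $2k+1$. Hence the final value $z'$ of $z_o$ passes all tests~\eqref{equation:test}, so it is valid. It also satisfies $F(z,z')>0$, where $z$ is the value of $z_h$ at the start of the round. In the next round $z'$ takes the role of $z$.

The matrices are nonnegative. By Lemma~\ref{lemma:record} and induction, whenever the tuple is $c^0$, the record $z_1$ satisfies $b\leq vM_{j_1}\cdots M_{j_m}$ for some word. Since $v$ is not accepted, $b_1\leq1/7$. A move to $e^1$ leaves $z_1$ unchanged, so nobody is released there. Thus at most one player is released at any time, namely the mover of the current stage. Parts 2 and 3 of Lemma~\ref{lemma:realize} give the second case of the theorem.

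The last assertion follows from Proposition~\ref{proposition:rote}.
\end{proof}

The dominant actions form the unique Nash equilibrium of this game. The following three corollaries are proved in Appendix~\ref{appendix:corollaries}.

\begin{corollary} \label{corollary:problems}
In the fixed game of Theorem~\ref{theorem:three}, let a rational $\sigma$ be the only input.
\begin{enumerate}
\item It is undecidable whether $R_\epsilon(\sigma)$ contains the Nash equilibrium, and whether it contains a $\delta$-equilibrium.
\item The count $N^*_\epsilon(\sigma)$ is not computable.
\item If $|P|\geq4$, there is a group for which it is undecidable whether it stays satisfied on all paths from $\sigma$.
\item No total computable function of $\sigma$ bounds the length of a shortest path to the Nash equilibrium whenever such a path exists.
\end{enumerate}
\end{corollary}

The obstruction also applies to random search, the idealized form of regret testing \cite{FY}.

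\begin{corollary} \label{corollary:random}
Take $\delta>0$ in Theorem~\ref{theorem:three}. At each step, let all members of unsatisfied groups redraw their mixed strategies independently and uniformly. It is undecidable whether this process, started at a given rational $\sigma$, stops at a $\delta$-equilibrium with positive probability.
\end{corollary}

\begin{corollary} \label{corollary:recall}
Repeat the three-player game of Theorem~\ref{theorem:three} with discount factor $\gamma\in[0,1)$ and stage payoffs $(1-\gamma)g_i$. With stationary strategies, reachability of the dominant action profile from $\sigma^v$ is undecidable. With finite-recall strategies, it is reachable from every $\sigma^v$ in at most three steps.
\end{corollary}

With two groups, no record can be held while others verify it, so the construction above is unavailable. A large group can instead hold several numbers whose products appear in the payoffs, and this is enough.

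\begin{theorem} \label{theorem:two}
Let $P$ consist of two groups with at least six players each, and let $0\leq\delta<\epsilon$ be rational. Given a finite game with strictly dominant actions and a rational $\sigma$, no algorithm distinguishes the following two cases: $R_\epsilon(\sigma)=\Sigma$ and $N^*_\epsilon(\sigma)=0$; or $R_\epsilon(\sigma)$ contains no $\delta$-equilibrium and $N^*_\epsilon(\sigma)=1$.
\end{theorem}

The proof is in Appendix~\ref{appendix:two}. The groups exchange upper and lower bounds for two counters on a logarithmic scale.

\section{Discussion} \label{section:discussion}

In the games constructed here, an $\epsilon$-equilibrium is reached within $|I|$ steps if every unsatisfied player switches to its dominant action. So the condition $\delta<\epsilon$ cannot be relaxed for these games. What is undecidable is whether the players can do better than their own tolerance. Whether some $\epsilon$-equilibrium is reachable in every game, as asked in \cite{Fu,YHAPY}, is a different question and is not addressed here.

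The games are large, depend on $\epsilon$ and $\delta$, and use exact payoff relations. The results exclude general algorithms and general computable bounds on path length. They make no claim about typical games.

\textbf{Open problems.} Theorems~\ref{theorem:decidable}--\ref{theorem:two} answer Question~\ref{question} for every group set except two groups of which the smaller has between two and five players. Where does undecidability begin in that range? Is reachability decidable in two-player Markov games with stationary strategies? The recall used in Lemma~\ref{lemma:merge} grows as the regrets approach $\epsilon$. Can it be bounded in terms of the game, $\epsilon$, and the recall of the two endpoints?

\textbf{Conclusion.} With exact best responses, or with finite recall, satisficing paths fill out a sub-game in at most one step per group. With a positive tolerance and no recall, the reachable set is computable for two players, and its membership problem is undecidable for three.

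\newpage
\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{section:structure}}

\subsection{Proof of Lemma~\ref{lemma:merge}} \label{appendix:merge}

\begin{proof}
\textbf{Case $a)$.} In each group of $J$, choose a player $i$ who is unsatisfied at $\tau$. Two actions of $i$ have different payoffs against $\tau_{-i}$. Their payoff difference is therefore a polynomial that does not vanish identically on $\Sigma(\tau,J)$. The points at which all these polynomials are nonzero, and all players of $J$ are completely mixed, are dense in $\Sigma(\tau,J)$. At such a point each chosen player has positive regret. The group $p$ is unsatisfied on a nonempty relatively open subset of $\Sigma(\tau,J)$, which meets this dense set.

\textbf{Case $b)$.} Somebody is unsatisfied, so there are distinct joint actions $s,s'\in S$. Let $\tau$ and $\tau'$ have recall at most $k$, and let $L\geq1$. Define $\tau''$ to follow $\tau$ when $s^{-(k+L)}=s$, and to follow $\tau'$ otherwise. Since $\tau$ and $\tau'$ agree outside $J$, it lies in $\Sigma(\tau,J)$.

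Suppose that player $i$ is unsatisfied at $\tau$. Choose an initial state, a past and a deviation with gain greater than $\epsilon$. Regard the deviation as a function of the play from time $0$ on. Replace all entries of the past older than $k$ periods by $s$. This does not change the gain under $\tau$. From the modified past, $\tau''$ coincides with $\tau$ during the first $L$ periods, whatever actions are played. If $M$ bounds the absolute stage payoffs, the gains under $\tau$ and $\tau''$ differ by at most $4M\gamma_i^L/(1-\gamma_i)$. So $i$ is unsatisfied at $\tau''$ for all large $L$.

The same argument with $s'$ applies to the players unsatisfied at $\tau'$. There are finitely many players, so one $L$ works for all of them.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:decidable}} \label{appendix:decidable}

\begin{proof}
By Tarski's theorem \cite{Tarski}, a first-order formula over the ordered field of reals with rational coefficients can be effectively converted into an equivalent one without quantifiers. So it suffices to define $R_\epsilon(\sigma)$ by such a formula. The remaining assertions follow because regret inequalities are first-order.

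If there is one group, or if the single player has one action, then $R_\epsilon(\sigma)=T_\epsilon(\sigma)$. Otherwise write $\Sigma=\mathcal X\times\mathcal Y$, where $\mathcal Y$ is the simplex of the single player, and write $\sigma=(x^0,y^0)$. Let $U$ be the set where the first group is unsatisfied, and $V$ the set where the single player is. Each section $U_x$ or $V_x$ is a finite union of sets $\{y\in\mathcal Y\mid\varphi(y)>0\}$ with $\varphi$ affine.

\textbf{Alternating paths.} Let $R'$ be the set reachable by steps that change only one group. If $R'$ meets $U\cap V$, then $R_\epsilon(\sigma)=\Sigma$. Otherwise $R_\epsilon(\sigma)=R'$. So it suffices to define $R'$.

Let $X_0$ consist of those $x$ with $(x,y^0)\in V$ for which $x=x^0$ or $\sigma\in U$. For $E\subset\mathcal Y$ and $Z\subset\mathcal X$, put
$$
\Phi(E)=X_0\cup\{x\mid V_x\cap E\neq\varnothing\},\qquad \Psi(Z)=\bigcup_{x\in Z}U_x.
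$$
Let $X_{t+1}=\Phi(\Psi(X_t))$ and $X_\infty=\bigcup_tX_t$. Let $Y_\infty$ be $\Psi(X_\infty)$, with $y^0$ added if $\sigma\in U$. Then
\begin{equation} \label{equation:alternating}
R'=\{\sigma\}\cup(\mathcal X\times Y_\infty)\cup(X_\infty\times\mathcal Y).
\end{equation}
Indeed, induction shows that $X_t\times\mathcal Y$ and $\mathcal X\times\Psi(X_t)$ lie in $R'$, and so does $\mathcal X\times\{y^0\}$ if $\sigma\in U$. Conversely, a point $(x,y)$ of the right side has $y\in Y_\infty$ if it lies in $U$, and $x\in X_\infty$ if it lies in $V$. So no step of one group leaves the right side.

\textbf{Reduction to edges.} Let $\Gamma$ be the union of the closed edges of $\mathcal Y$. If two affine functions $\varphi,\psi$ are positive at some $y\in\mathcal Y$, they are both positive at some point of $\Gamma$. To see this, maximize $\psi$ over $\{y'\in\mathcal Y\mid\varphi(y')=\varphi(y)\}$. This polytope is given by nonnegativity and two equations, so a maximizing vertex has at most two nonzero coordinates.

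It follows that $\Phi(\Psi(Z))=\Phi(\Gamma\cap\Psi(Z))$ for every $Z$. Put $\Theta(E)=\Gamma\cap\Psi(\Phi(E))$ and $E_t=\Gamma\cap\Psi(X_t)$. Then $E_0=\Theta(\varnothing)$ and $E_{t+1}=\Theta(E_t)$. The map $\Theta$ is monotone and commutes with increasing unions. Hence $E_\infty=\bigcup_tE_t=\Gamma\cap\Psi(X_\infty)$ is the least set with $\Theta(E)\subset E$, and $X_\infty=\Phi(E_\infty)$.

\textbf{A formula for $E_\infty$.} The complement of $\Psi(X_\infty)$ in $\mathcal Y$ is cut out by weak affine inequalities, so it is closed and convex. Thus $E_\infty$ meets each edge in the complement of a closed, possibly empty, interval. Parametrize each edge by $[0,1]$. For a vector $u$ with two real entries $u_e,u'_e$ per edge $e$, let $E(u)$ be the union over the edges of the points with parameter outside $[u_e,u'_e]$. The set $E_\infty$ is one of these sets. By its minimality,
$$
y\in E_\infty\iff\forall u\ \big(\Theta(E(u))\subset E(u)\ \Rightarrow\ y\in E(u)\big).
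$$
The right side is first-order. Together with $X_\infty=\Phi(E_\infty)$ and~\eqref{equation:alternating}, it defines $R'$.
\end{proof}

\section{Proofs for Section~\ref{section:undecidability}}

\subsection{Proof of Lemma~\ref{lemma:realize}} \label{appendix:realize}

\begin{proof}
Multiply the guards by a positive rational so that their absolute values are at most $1$. Choose a rational $\theta\in(0,1)$ with $\theta^2\epsilon\geq\delta$. Put $n=|I|$ and $\eta=(1-\theta)^2/n$.

The actions of player $i$ are $*$ and the pairs $(c_i,z_i)$ with $c_i\in Q_i$ and $z_i$ a vertex of $K$. A joint action is thus a configuration $(c,z)$. Set
$$
g_i(c,z)=\begin{cases}
0,& c_i=*,\\
-\epsilon\,\big(1+\eta f_{i,c}(z)\big),& c\in C_i,\\
-\epsilon\theta,&\text{otherwise.}
\end{cases}
$$
Since $1-\eta\geq\theta$, the action $*$ is strictly dominant, and
\begin{equation} \label{equation:regret}
r_i(\tau)=-g_i(\tau)\geq\epsilon\theta\,(1-\tau_i(*)).
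\end{equation}

The map $\enc$ sends $*$ to the pure action $*$. It sends $(c_i,z_i)$ to the mixed action with mode $c_i$ whose vertex has independent coordinates and mean $z_i$. The map $\dec$ sends $\tau_i$ to its most probable mode, with ties broken by a fixed order. If that mode is not $*$, it attaches the conditional mean of the vertex given the mode. Clearly $\dec\circ\enc$ is the identity.

\textbf{Part 1.} The players randomize independently and the guards are affine in each vector. So for $c\in C_i$, the regret of $i$ at $\enc(c,z)$ is $\epsilon(1+\eta f_{i,c}(z))$. This exceeds $\epsilon$ if $i$ is released.

\textbf{Part 2.} Let $(c,z)=\dec\tau$, and let $(\hat c,\hat z)$ be a random joint action drawn from $\tau$. Put $\omega=\Pr[\hat c\notin C_i]$. Fix a player $j$. By separation, for any modes of the other players, at most one mode of $j$ completes a member of $C_i$. Since $c_j$ is the most probable mode, $1-\omega\leq\Pr[\hat c_j=c_j]$. Therefore
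\begin{equation} \label{equation:modes}
\Pr[\hat c_j\neq c_j]\leq\omega\quad\text{for all }j,\qquad\Pr[\hat c\neq c]\leq n\omega.
\end{equation}
Let $W=f_{i,\hat c}(\hat z)$ when $\hat c\in C_i$, and $W=0$ otherwise. The definition of $g_i$ gives
\begin{equation} \label{equation:excess}
r_i(\tau)/\epsilon-1\leq\eta\,\mathbb E[W]-(1-\theta)\omega.
\end{equation}
Conditionally on $\hat c=c$, the vertices are still independent. So the conditional mean of $W$ is $f_{i,c}(z)$ if $c\in C_i$, and $0$ otherwise. If $i$ is not released at $(c,z)$, this mean is nonpositive, and $\mathbb E[W]\leq\Pr[\hat c\neq c]\leq n\omega$. The right side of~\eqref{equation:excess} is then at most $((1-\theta)^2-(1-\theta))\omega\leq0$. So $i$ is satisfied.

\textbf{Part 3.} Suppose first that some player $i$ is unsatisfied at $\tau$, and keep the notation of Part 2. Then $c\in C_i$, so no $c_j$ is idle. Also~\eqref{equation:excess} gives $(1-\theta)\omega<\eta$, so $\omega<1-\theta$. By~\eqref{equation:modes}, $\tau_j(*)<1-\theta$ for every $j$.

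Now let $\tau'\in R_\epsilon(\sigma)$, where $\sigma$ encodes the initial configuration. If $\tau'=\sigma$, some regret exceeds $\epsilon$ by Part 1. Otherwise let $\tau\to\tau'$ be the last nonconstant step of a path to $\tau'$. Somebody is unsatisfied at $\tau$. By the hypothesis and Part 2, some group is satisfied at $\tau$. A member $j$ of that group has $\tau'_j(*)=\tau_j(*)<1-\theta$. By~\eqref{equation:regret}, $r_j(\tau')>\theta^2\epsilon\geq\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:record}} \label{appendix:record}

\begin{proof}
Each $M_j$ is nonnegative and satisfies $\mathbf 1M_j=\mathbf 1$.

\textbf{Part 1.} The hypotheses give
$$
\sum_k(b_k-a'_k)^2\leq\sum_k(\beta_k-2b_ka'_k+\alpha'_k)<\kappa'<(\rho')^2,
$$
so $a'\leq b+\rho'\mathbf 1$. Some $\mu'_j$ is positive. For this $j$, validity gives $b'\leq a'M_j-\rho'\mathbf 1\leq bM_j$.

\textbf{Part 2.} Choose $0<\rho\leq1/2$ with $2m\rho\leq\min\{\xi,1\}$, and use this $\rho$ in every record. Define $z^t$ by
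\begin{gather*}
a=b^{t-1},\qquad b=aM_{j_t}-2\rho\mathbf 1,\qquad \kappa=\rho^2/2,\\
\alpha_k=a_k^2+\rho^2/30,\qquad\beta_k=b_k^2+\rho^2/30,\\
(\lambda_{j_t},\mu_{j_t})=(1,\rho/2),\qquad(\lambda_j,\mu_j)=(\rho/60,-\rho/20)\quad(j\neq j_t).
\end{gather*}
Then $b^t=vM_{j_1}\cdots M_{j_t}-2t\rho\mathbf 1$ lies in $[-1,1]^7$. So $z^t\in K$, and $b^m$ satisfies the stated bound. The quantity $(aM_j)_k-b_k-\rho$ equals $\rho$ for $j=j_t$ and exceeds $-3$ for all $j$. Also $\sum_j\mu_j=\rho/5$. Hence $z^t$ is valid. Finally, $F(z^{t-1},z^t)\geq\rho^2/2-14\rho^2/30>0$.
\end{proof}

\subsection{Proofs of the corollaries} \label{appendix:corollaries}

\begin{proof}[Proof of Corollary~\ref{corollary:problems}]
A solution to any of the problems in parts 1--3, applied to $\sigma^v$, would distinguish the two cases of Theorem~\ref{theorem:three}. For part 3, take a group containing none of the players $1,2,3$. The existence of a path of a given length to the Nash equilibrium is a first-order statement, so it is decidable \cite{Tarski}. A bound as in part 4 would therefore contradict part 1.
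\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:random}]
The process follows a path. So the probability is zero from $\sigma^v$ if $v$ is not accepted.

Otherwise take a path $\sigma^v=\tau^0,\ldots,\tau^T$ to the Nash equilibrium. Choose an open product neighborhood $O_T$ of $\tau^T$ consisting of $\delta$-equilibria. The process stops on $O_T$, since $\delta<\epsilon$. Given $O_{t+1}$, choose an open product neighborhood $O_t$ of $\tau^t$ with two properties. Every group unsatisfied at $\tau^t$ is unsatisfied throughout $O_t$. For every player in the other groups, the factor of $O_t$ is contained in that of $O_{t+1}$. The second property can be met because these players have $\tau^t_i=\tau^{t+1}_i$.

From any point of $O_t$, the players who do not redraw are already in their factors of $O_{t+1}$. Those who redraw all land in theirs with probability bounded below by a positive constant. So $O_T$ is reached with positive probability.
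\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:recall}]
A stationary joint strategy has the same regrets in the repeated game as in the finite game. This gives the first claim. For every $v$, the first round of the schedule can be completed, by Lemma~\ref{lemma:record} applied to a word of one letter. Each of the three players is unsatisfied somewhere on the resulting stationary path. By~\eqref{equation:upper}, $J(\sigma^v)=I$ in the finite-recall setting. Theorem~\ref{theorem:subgame} gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:two}} \label{appendix:two}

\begin{proof}
Represent a two-counter machine by a finite directed graph with a start vertex and a halting vertex, the latter without outgoing edges. Every vertex except the halting vertex carries an instruction for one of the counters $n_1,n_2$: increment, decrement, test $n_j=0$, or test $n_j>0$. A decrement can be entered only from a positivity test of the same counter. An execution is a walk from the start vertex, with counters initially zero, on which all tests succeed. It is undecidable whether some execution reaches the halting vertex \cite{Minsky}.

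Put a chain of five new vertices before the start vertex: $q_0$, $q_1$, $\mathrm{init}$, a test $n_1=0$, and a test $n_2=0$.

\textbf{Modes.} The modes are pairs $(q,t)$, with $q$ a vertex and $t\in\mathbb Z/4\mathbb Z$. The first group uses even $t$ and the second odd $t$. For each edge $q\to q'$ and each $t$, take the tuple in which all members of one group, called old, have mode $(q,t)$, and all members of the other, called new, have mode $(q',t+1)$. This tuple is active for the members of the old group. If $q'$ is the halting vertex, it is active for everybody. Distinct active tuples differ on a whole group, so separation holds.

\textbf{Guards.} Let $K=[0,1]$. In each group, six designated members hold numbers $x_0,x_1,x_2,y_0,y_1,y_2$. Put $l_k=-\log x_k$ and $h_k=-\log y_k$, with values in $[0,\infty]$. Primed letters refer to the new group.

The guard depends only on $q'$. It is $1$ if $q'$ is $q_1$ or the halting vertex. Otherwise it is built from a list of linear forms $\Lambda$. For $\mathrm{init}$, the forms are $h'_k-l'_k$ for $k=0,1,2$. For an instruction, they are $l_k-l'_k$ and $h'_k-h_k$ for $k=0,1,2$, modified as follows.
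\begin{center}
\begin{tabular}{l|l}
increment $n_j$ & for $k=j$ use $l_j+l_0-l'_j$ and $h'_j-h_j-h_0$\\
decrement $n_j$ & for $k=j$ use $l_j-h_0-l'_j$ and $h'_j-h_j+l_0$\\
test $n_j=0$ & add the form $l_0-h_j$\\
test $n_j>0$ & add the form $l_j-h_0$
\end{tabular}
\end{center}
The variables $l_k,h'_k$ occur only with coefficient $+1$, and $h_k,l'_k$ only with coefficient $-1$. Hence
$$
f=\Big(\prod_{k=0}^2x'_ky_k\Big)\Big(1-\sum_\Lambda e^{-\Lambda}\Big)
$$
expands to a polynomial of degree at most one in each player's number. This polynomial is the guard. It equals $\prod_kx'_ky_k$ minus a sum of nonnegative monomials. So $f>0$ implies that all $h_k,l'_k$ are finite and that every $\Lambda$ is positive. Conversely, if all variables are finite and every $\Lambda\geq2$, then $f>0$, because there are at most seven forms and $7e^{-2}<1$.

Start with the modes $(q_0,0)$ and $(q_1,1)$, and with all numbers equal to $1$. The first group is released there. Let $\sigma$ be the encoding given by Lemma~\ref{lemma:realize}. Both groups can be released together only when the new group is at the halting vertex. By that lemma, it remains to show that some run gets there if and only if the machine halts.

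\textbf{Necessity.} Take such a run, up to its first arrival at the halting vertex. Only the old group can move. If it keeps its clock $t$, it remains old and the new group is unaffected. Otherwise it must become new at a successor vertex, and the guard must be positive immediately after this move. The successive new groups thus follow a walk in the graph. Each one is compared with the numbers that its predecessor wrote on becoming new.

At $\mathrm{init}$, choose reals $u_k$ with $0\leq l'_k<u_k<h'_k$. Along the walk, add $u_0$ to $u_j$ at each increment of $n_j$, and subtract $u_0$ at each decrement. Positivity of the forms shows inductively that every new group satisfies $l'_k<u_k<h'_k$. A test $n_j=0$ gives $u_j<h_j<l_0<u_0$. A test $n_j>0$ gives $u_j>l_j>h_0>u_0$.

The two initial tests therefore give $0<u_j<u_0$ for $j=1,2$. From then on the counter $n_j$ equals $\lfloor u_j/u_0\rfloor$. Every positivity test succeeds, so the counters stay nonnegative, and every zero test succeeds as well. The walk is a halting execution.

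\textbf{Sufficiency.} Take a halting execution with $m$ instructions, counting the two initial tests. Let $u_0=20\cdot3^m$ and $u_j=(n_j+\frac12)u_0$, where $n_j$ is the current value of the counter. For the $\nu$-th instruction, with $\nu=0$ for $\mathrm{init}$, let the new group write
$$
l'_k=u_k-2\cdot3^\nu,\qquad h'_k=u_k+2\cdot3^\nu,
$$
using the counters after that instruction. These numbers are positive and finite. The forms of $\mathrm{init}$ equal $4$. For $\nu\geq1$, each form containing a primed variable is at least $2\cdot3^\nu-4\cdot3^{\nu-1}\geq2$. Each added test form is at least $u_0/2-4\cdot3^{\nu-1}\geq2$. So all guards are positive, and the run reaches the halting vertex.
\end{proof}

\end{document}
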